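\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathbf{B}}

\begin{document}
\title{The price of relative accuracy in Chebyshev interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contour integrals over Bernstein ellipses can resolve very small Chebyshev coefficients, provided that each coefficient is given its own ellipse. Interpolation in Chebyshev points needs only one sample per coefficient, but it controls only absolute errors. We ask whether some set of points in the complex plane has both advantages. We assume that a sample on the ellipse with parameter $\rho$ has an error of at most $\epsilon W(\rho)$, where $W$ is a regular growth profile of finite positive order, such as $e^{\mu\rho^\nu}\rho^\varsigma$. For polynomials of degree $N$ and the best possible $N+q$ nodes, $1\le q\le N$, we prove that the worst-case errors exceed those of the optimal ellipses by a factor of exact order
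\[
N^{1/4}q^{-1/2}+\log(2N/q).
\]
Thus interpolation loses a factor of order at least $N^{1/4}$ wherever the nodes are placed, $\sqrt N$ additional nodes reduce the loss to $\log N$, and a bounded loss requires a number of additional nodes proportional to $N$. For entire functions bounded by $W$ we show that the optimal factor has order $\log(2N/q)$, provided that $\epsilon\le N^{-2}$ and $C\sqrt{N\log(1/\epsilon)}\le q\le N$.
\end{abstract}

{\bf Keywords:} Chebyshev coefficients, interpolation, oversampling, condition number, entire functions.

\vspace{0.05in}

{\bf AMS classifications:} 41A05, 42C10, 65E05, 30E05.

\section{Introduction}\label{sec:intro}

The coefficients of a polynomial $p=\sum_{n=0}^{N}{}'a_nT_n$, where the prime halves the first term, are determined by its values in $N+1$ Chebyshev points. Errors of size $\epsilon$ in these values change each coefficient by at most $2\epsilon$. For absolute errors, the smallest possible number of samples is therefore compatible with perfect stability. Coefficients that lie far below $\epsilon$ can be recovered as well if one samples in the complex plane. The purpose of this paper is to decide whether this stronger kind of accuracy is still compatible with one sample per coefficient, and if it is not, how the accuracy depends on the number of additional samples.

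The question is suggested by the work of Wang and Huybrechs \cite{WH}, and its answer is connected with the sampling of entire functions near the critical density. We review these two subjects before stating the results.

\subsection{Accurate coefficients from contour integrals}

Let $\mathcal E_\rho$ be the Bernstein ellipse, the image of $|u|=\rho$ under $u\mapsto\frac12(u+u^{-1})$. If $f$ is entire, then for every $\rho\ge1$ its Chebyshev coefficients are
\begin{equation}\label{eq:contour}
a_n=\frac1{\pi\rho^n}\int_0^{2\pi}f\bigl(\tfrac12(\rho e^{i\theta}+\rho^{-1}e^{-i\theta})\bigr)e^{-in\theta}\,d\theta .
\end{equation}
If the values on $\mathcal E_\rho$ have errors of at most $\epsilon W(\rho)$, the best choice of $\rho$ gives $a_n$ with an error of at most $2\epsilon\lambda_n$, where
\begin{equation}\label{eq:lambda}
\lambda_n=\min_{\rho\ge1}W(\rho)\rho^{-n}.
\end{equation}
Let $M(\rho)$ be twice the mean of $|f|$ over $\mathcal E_\rho$ with respect to $\theta$. For $W=M$, the ratio $\lambda_n/|a_n|$ is the optimal condition number studied in \cite{WH}. It is close to one for functions such as $e^x$. That analysis extends Bornemann's theory of optimal radii for Taylor coefficients \cite{Bo}, which was preceded by the radius search of Fornberg \cite{Fo}.

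The optimal radius depends on $n$, and two strategies are offered in \cite{WH}. The first uses one ellipse and $\mathcal O(N)$ samples, but its relative errors may grow exponentially. The second uses one ellipse and more than $n$ samples for each $a_n$, hence at least $N^2/2$ samples in total. For the converse problem of evaluating a polynomial with strongly graded coefficients, Imbach and Moroz \cite{IM} obtain a quasi-linear cost by dividing the plane into rings.

\subsection{Sampling near the critical density}

In the Fock space of entire functions, stable sampling requires a density strictly above the critical one \cite{Se}, a fact related to the Balian--Low theorem. For square lattices whose density exceeds the critical value by a fraction $\delta$, the ratio of the frame bounds has order $1/\delta$ \cite{BGL}. Hou and Zhao \cite{HZ} have found the leading constant for every lattice shape. Gr\"ochenig and Ortega-Cerd\`a \cite{GO} show that polynomials of degree $N$ can be sampled stably in the Fock norm with $(1+\delta)(N+1)$ points, for fixed $\delta>0$ and large $N$. On the real line, Olevskii and Ulanovskii \cite{OU} give sharp estimates of sampling constants near the critical density.

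These results concern norms of functions. They do not determine the conditioning of individual coefficients, which can behave differently: the Lebesgue constants of Chebyshev interpolation diverge, although its coefficients are perfectly conditioned.

\subsection{Main results and outline of this paper}

Consider rules $a_n=\sum_jc_{nj}\,p(z_j)$, $0\le n\le N$, that are exact for polynomials of degree $N$ and use at most $N+q$ complex nodes. Let $\Lambda(N,q)$ be the infimum of the numbers $K$ for which such a rule guarantees errors of at most $K\epsilon\lambda_n$ for all $n\le N$. Our main result is that, for the regular profiles $W$ defined in \S\ref{sec:rules},
\begin{equation}\label{eq:law}
\Lambda(N,q)\asymp\frac{N^{1/4}}{\sqrt q}+\log\frac{2N}{q},\qquad 1\le q\le N.
\end{equation}
Up to bounded factors, these profiles include all functions $e^{\mu\rho^\nu}\rho^\varsigma$ with $\mu,\nu>0$, which is the class for which the optimal radius of an entire function is computed in \cite{WH}. The exponent $1/4$ does not depend on the order $\nu$.

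In \S\ref{sec:lower} we prove the lower bound, with no assumption on the position or the separation of the nodes. The algebraic term comes from a commutator argument in the spirit of Battle's proof of the Balian--Low theorem \cite{Ba}. For the logarithmic term we extend to oversampled rules the classical device of estimating Lagrange polynomials in pairs; see, for example, \cite{ES}.

In \S\ref{sec:upper} we construct nodes that attain \eqref{eq:law}. They are the zeros of a polynomial whose $l$-th coefficient has a phase proportional to $l^{3/2}$. The use of such phases to produce cancellation goes back to Hardy and Littlewood, and the zeros of entire functions with these phases are studied in \cite{BNS}.

In \S\ref{sec:entire} we pass from polynomials to entire functions bounded by $W$. If $e^{-cN}\le\epsilon\le N^{-2}$, then $N+\mathcal O(\sqrt{N\log(1/\epsilon)})$ samples give all of $a_0,\dots,a_N$ within a factor $\mathcal O(\log N)$ of the accuracy of the optimal ellipses. Some remaining questions are listed in \S\ref{sec:conclusion}.

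\section{Sampling rules for Chebyshev coefficients}\label{sec:rules}

We write $z=\cosh\zeta$ with $\zeta=t+i\theta$, so that $T_n(z)=\cosh n\zeta$. We put $t(z)=|t|$; then $z$ lies on $\mathcal E_\rho$ with $\rho=e^{t(z)}$. Let $\br x=(1+x^2)^{1/2}$, and let $\PP_N$ be the space of polynomials of degree at most $N$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $W$.

\subsection{Growth profiles}

We call $W$ a \emph{regular profile} if $W(e^t)=e^{\phi(t)}$ for $t\ge0$, where $\phi\in C^2(\mathbb R)$ is even and
\begin{equation}\label{eq:regular}
\phi''(t)\asymp\br{\phi'(t)},\qquad t\in\mathbb R .
\end{equation}
We abbreviate $W_z=e^{\phi(t(z))}$. Let $\psi(x)=\max_t\,(xt-\phi(t))$ be the Legendre transform of $\phi$, and put
\[
t_x=\psi'(x),\qquad G(x,t)=\phi(t)+\psi(x)-xt\ge0 .
\]
Then $\phi'(t_x)=x$, the minimum in \eqref{eq:lambda} is attained at $\rho=e^{t_n}$, and
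\begin{equation}\label{eq:Tn}
\lambda_n=e^{-\psi(n)},\qquad \lambda_n|T_n(z)|\le W_z\,e^{-G(n,t(z))}.
\end{equation}

\begin{lemma}\label{lem:G}
Let $y=\phi'(t)$, $\sigma=\br y^{1/2}$ and $r=|x-y|/\sigma$. Then $\phi''\asymp\sigma^2$ on $[t-1,t+1]$, and
\[
G(x,t)\gtrsim\min(r^2,\sigma r),\qquad|\partial_xG(x,t)|\lesssim(1+r)^3/\sigma .
\]
If $r\le\sigma/2$, then also $G(x,t)\lesssim r^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:regular}, $\log\br{\phi'}$ is Lipschitz, which gives the first claim. The convex function $G(\cdot,t)$ and its derivative vanish at $y$. Its second derivative $\psi''(x)\asymp1/\br x$ is bounded everywhere, and is comparable to $\sigma^{-2}$ for $r\le\sigma/2$. This gives the remaining claims, since $\sigma r\le4r^3/\sigma$ for $r\ge\sigma/2$.
\end{proof}

\begin{example}
Multiplying $W$ by a factor bounded above and below affects only the constants in our results. The function $e^{\mu\rho^\nu}\rho^\varsigma$ with $\mu,\nu>0$ is regular up to such a factor: take $\phi(t)=\mu e^{\nu t}+\varsigma t$ for large $t$, and extend it to an even function with $\phi''>0$.

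For $f(x)=e^x$, the maximum of $|f|$ on $\mathcal E_\rho$ is the regular profile with $\phi(t)=\cosh t$, and for it $\lambda_n\asymp\sqrt{n+1}\,a_n$. For the mean $M(\rho)\asymp e^{\rho/2}\rho^{-1/2}$ one has $\lambda_n\asymp a_n$ \cite{WH}.
\end{example}

\subsection{The loss of a rule}

A \emph{rule} of degree $N$ consists of distinct nodes $z_1,\dots,z_m\in\mathbb C$ and weights $c_{nj}$ such that
\[
a_n(p)=\sum_{j=1}^mc_{nj}\,p(z_j),\qquad p\in\PP_N,\quad0\le n\le N .
\]
Necessarily $m>N$. The \emph{loss} of the rule is
\[
K=\max_{0\le n\le N}\frac1{\lambda_n}\sum_{j=1}^m|c_{nj}|W_{z_j}.
\]
This is the least number such that errors of at most $\epsilon W_{z_j}$ in the samples always lead to errors of at most $K\epsilon\lambda_n$ in the coefficients. Thus $\Lambda(N,q)$ is the infimum of $K$ over all rules with $m\le N+q$.

\begin{theorem}\label{thm:main}
If $W$ is a regular profile, then \eqref{eq:law} holds for all integers $1\le q\le N$.
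\end{theorem}
\begin{proof}
Testing with $p=\lambda_1T_1$ shows that $K\ge1$, so the claim is trivial for bounded $N$. For large $N$ it follows from Theorems \ref{thm:algebraic}, \ref{thm:log} and \ref{thm:upper} below.
\end{proof}

We add two comments.
\begin{itemize}
\item The error model is normwise on each ellipse. It covers pointwise relative errors $\epsilon|f(z)|$ if $W$ bounds the maximum of $|f|$ on $\mathcal E_\rho$, but not necessarily if $W$ only bounds the mean.
\item The theorem also holds for the coefficients $b_n$ in the basis of Chebyshev polynomials of the second kind. Indeed, $2b_n=a_n-a_{n+2}$, $a_n=2\sum_{k\ge0}b_{n+2k}$ and $\sum_{k\ge n}\lambda_k\lesssim\lambda_n$.
\end{itemize}
From now on $W$ is a regular profile, $N$ is large and $1\le q\le N$. Auxiliary notation is local to each section.

\section{Lower bounds for arbitrary nodes}\label{sec:lower}

Fix a rule with $m\le N+q$ nodes and loss $K$, and write $W_j=W_{z_j}$. We may assume that $K\le N$, since otherwise the bounds of this section are trivial.

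We first remove distant nodes. Exactness means that $\mathsf C\mathsf V=I$, where $\mathsf C_{nj}=c_{nj}W_j/\lambda_n$ and $\mathsf V_{jk}=\lambda_kT_k(z_j)/W_j$, with the column $k=0$ halved. Moreover, $K=\|\mathsf C\|_\infty$. If $t(z_j)>t_{2N}$, then $|\mathsf V_{jk}|\le e^{-cN}$ by \eqref{eq:Tn} and Lemma \ref{lem:G}. Deleting these nodes leaves matrices with $\|\mathsf C'\mathsf V'-I\|_\infty\le\frac12$, and $(\mathsf C'\mathsf V')^{-1}\mathsf C'$ defines a rule with loss at most $2K$. We therefore assume that $t(z_j)\le t_{2N}$ for all $j$. We put
\begin{equation}\label{eq:beta}
\beta_j=1+\frac1K\sum_n|\mathsf C_{nj}|,\qquad\text{so that}\qquad\sum_j\beta_j\lesssim N .
\end{equation}

\subsection{Peak polynomials}

Let $R=e^{t_N}$, so that $|z_j|\lesssim R$. Let $J=[t_{N/4},t_{N/2}]$, an interval of length $\asymp1$, and $\mathcal A=\{w:t(w)\in J\}$. We rescale distance and area by
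\[
d(z,w)=\sqrt N\,|z-w|/R,\qquad dA_*=NR^{-2}\,dA .
\]
On $\mathcal A$ we have $dA_*\asymp N\,dt\,d\theta$. Since $G\ge0$ and $\partial_t^2G\asymp N$ on $J$,
\begin{equation}\label{eq:Gint}
\int_Je^{-G(n,t)}\,dt\lesssim N^{-1/2}\qquad\text{for all }n .
\end{equation}

\begin{lemma}\label{lem:peak}
There is $c_1>0$ with the following property. For $w\in\mathcal A$ and $N^{-1/2}\le\alpha\le1$ there is a polynomial $k_w^\alpha$ of degree at most $\alpha N$ such that $k_w^\alpha(w)=1$ and
\[
|k_w^\alpha(z)|\lesssim(W_z/W_w)^\alpha e^{-c_1\alpha\,d(z,w)^2},\qquad t(z)\le t_{2N}.
\]
\end{lemma}
\begin{proof}
Write $w=\cosh\zeta_0$ with $\operatorname{Re}\zeta_0=t(w)$. Let $n_0=\lfloor\alpha\phi'(t(w))\rfloor$ and $n_1=\lfloor c_0\alpha N\rfloor$, with a small $c_0\le1/8$, and put
\[
F(\zeta)=e^{n_0(\zeta-\zeta_0)}\cosh^{2n_1}\frac{\zeta-\zeta_0}2 .
\]
This is a polynomial in $e^\zeta$ of degree at most $\alpha N$. For $\zeta-\zeta_0=s+i\vartheta$ with $|\vartheta|\le\pi$ we have
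\[
\log\Bigl|\cosh\frac{\zeta-\zeta_0}2\Bigr|^2=\log\frac{\cosh s+\cos\vartheta}2\le C\min(s^2,|s|)-c\vartheta^2 .
\]
By Lemma \ref{lem:G}, $\alpha\phi(t)-\alpha\phi(t(w))\ge n_0s-|s|+c\alpha N\min(s^2,|s|)$. Hence, if $c_0$ is small,
\[
|F(\zeta)|\lesssim e^{\alpha\phi(t)-\alpha\phi(t(w))}\exp\bigl(-c\alpha N\min(1,s^2+\vartheta^2)\bigr).
\]
The last factor equals $e^{-c\alpha N}$ when $t\le0$. Take $k_w^\alpha(\cosh\zeta)=(F(\zeta)+F(-\zeta))/(1+F(-\zeta_0))$, and note that $d(z,w)^2\lesssim N\min(1,s^2+\vartheta^2)$ for $0\le t\le t_{2N}$.
\end{proof}

We will use the kernel $\KK_j(w)=d(w,z_j)^{-1}\exp(-\tfrac12c_1d(w,z_j)^2)$, which satisfies
\begin{equation}\label{eq:Kint}
\int_{\mathbb C}(1+d(w,z_j))\,\KK_j(w)\,dA_*(w)\lesssim1 .
\end{equation}

\subsection{The algebraic term}

\begin{theorem}\label{thm:algebraic}
Every rule of degree $N$ with at most $N+q$ nodes has loss $K\gtrsim N^{1/4}q^{-1/2}$.
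\end{theorem}
\begin{proof}
Give the functions on the nodes the Hilbert space norm $\|v\|^2=\sum_j\beta_j|v(z_j)|^2/W_j^2$, and regard $\PP_N$ as a subspace. For $p\in\PP_N$, the Cauchy--Schwarz inequality gives $\sum_n|a_n(p)|^2/\lambda_n^2\le K^2\|p\|^2$. By Parseval's identity and \eqref{eq:Gint},
\begin{equation}\label{eq:L2}
\int_{\mathcal A}\frac{|p(w)|^2}{W_w^2}\,dA_*\lesssim K^2\sqrt N\,\|p\|^2 .
\end{equation}

Let $P$ be the orthogonal projection onto $\PP_N$, and let $Z$ be multiplication by $z$. For a point $w\in\mathcal A$ that is not a node, consider the linear functional
\[
\Delta_wv=(PZv)(w)-w\,(Pv)(w).
\]
It vanishes on $\PP_{N-1}$, and it takes the value $1$ on $v_w(z)=k_w^1(z)/(z-w)$. Let $e_1,\dots,e_r$, with $r=m-N\le q$, be an orthonormal basis of $\PP_{N-1}^\perp$ such that $e_1\in\PP_N$. Then
\begin{equation}\label{eq:one}
1=\sum_{a=1}^r(v_w,e_a)\,\Delta_we_a .
\end{equation}
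We estimate the two factors in turn.

Since $Z$ is normal, $PZ$ and $ZP$ have the same Frobenius norm. Subtracting $\|PZP\|_F^2$ from the squares of these norms gives
\[
\sum_{a\ge2}\|PZe_a\|^2=\|PZ(I-P)\|_F^2=\|(I-P)ZP\|_F^2=\|(I-P)Ze_1\|^2\lesssim R^2 .
\]
Moreover, $Pe_a=0$ for $a\ge2$, and $\|PZe_1\|+|w|\lesssim R$. Thus \eqref{eq:L2} yields
\begin{equation}\label{eq:first}
\sum_a\int_{\mathcal A}\frac{|\Delta_we_a|^2}{W_w^2}\,dA_*\lesssim K^2\sqrt N\,R^2 .
\end{equation}

By \eqref{eq:beta}, \eqref{eq:Kint} and Markov's inequality, there is a set $\mathcal A_0\subset\mathcal A$ with $A_*(\mathcal A_0)\gtrsim N$ on which $\sum_j\beta_j\KK_j(w)\lesssim1$. For $w\in\mathcal A_0$, Lemma \ref{lem:peak} gives
\[
W_w^2|(v_w,e_a)|^2\lesssim\frac N{R^2}\Bigl(\sum_j\beta_j\KK_j(w)\frac{|e_a(z_j)|}{W_j}\Bigr)^2\lesssim\frac N{R^2}\sum_j\beta_j\KK_j(w)\frac{|e_a(z_j)|^2}{W_j^2}.
\]
By \eqref{eq:Kint}, the integral of the right-hand side is $\lesssim N/R^2$ for each $a$. Now integrate \eqref{eq:one} over $\mathcal A_0$, and use the Cauchy--Schwarz inequality and \eqref{eq:first}. The result is
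\[
N\lesssim(qN/R^2)^{1/2}\,(K^2\sqrt N\,R^2)^{1/2}=Kq^{1/2}N^{3/4}.\qedhere
\]
\end{proof}

\subsection{The logarithmic term}

If $L_j$ are Lagrange polynomials, then $(z_j-w)L_j(w)$ is a function of $j$ times a function of $w$. We will show that, for an oversampled rule, such a factorization survives approximately on small discs. The tool is an elementary case of the principle that a holomorphic curve is almost constant where it has little area. We write $\hat\BB=\BB/|\BB|$, where $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:direction}
Let $\BB:\mathbb C\to\mathbb C^r\setminus\{0\}$ be a polynomial map of degree less than $r$, and let $\varrho>0$. For all $w$ outside a set of area at most $5\pi r\varrho^2$,
\[
\min_{|\xi|=1}|\xi\hat\BB(z)-\hat\BB(w)|\le C|z-w|/\varrho\qquad\text{for all }z\in\mathbb C,
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $T(w)\ge0$ be the mean of $\log|\BB|$ over the circle $|z-w|=\varrho$, minus $\log|\BB(w)|$. The subharmonic function $\log|\BB|$ has Riesz mass less than $r$, so Jensen's formula gives $\int T\,dA\le\pi r\varrho^2/2$. It therefore suffices to consider points with $T(w)\le1/10$.

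Let $g(z)$ be the Hermitian inner product of $\BB(z)$ with $\hat\BB(w)$, and let $U=\log|\BB/g|\ge0$. By Jensen's formula, the mean of $U$ over the circle is $T(w)-\sum\log^+(\varrho/|z-w|)$, where the sum is over the zeros of $g$. Since $\log2>1/10$, there are no zeros with $|z-w|\le\varrho/2$. Hence $U$ is subharmonic on that disc, with boundary mean at most $T(w)$. Poisson's formula gives $U\le3/10$ for $|z-w|\le\varrho/4$.

On this last disc $\BB/g$ is holomorphic and bounded by $2$, and its value at $w$ is $\hat\BB(w)$. The claim follows there from the Schwarz lemma. Outside the disc it is trivial.
\end{proof}

\begin{theorem}\label{thm:log}
Every rule of degree $N$ with at most $N+q$ nodes has loss $K\gtrsim\log(2N/q)$.
\end{theorem}
\begin{proof}
Increasing $q$ if necessary, we may assume that $q\ge\sqrt N$; this changes $\log(2N/q)$ by a bounded factor. Put $\alpha=q/N$ and $D=\alpha^{-1/2}$. We may assume that $D$ is large and that $K\le\log D$.

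\emph{Step 1: a space of small dimension.} Let $L_j=\sum_n'c_{nj}T_n$, so that $p(w)=\sum_jL_j(w)p(z_j)$ for $p\in\PP_N$. With $h_j(t)=\sum_n|\mathsf C_{nj}|e^{-G(n,t)}$ we have, by \eqref{eq:Tn} and \eqref{eq:Gint},
\begin{equation}\label{eq:h}
|L_j(w)|\frac{W_j}{W_w}\le h_j(t(w)),\qquad h_j\le K\beta_j,\qquad\sqrt N\int_Jh_j\,dt\lesssim K\beta_j .
\end{equation}
For $w\in\mathcal A$ define
\[
Y_j(w)=\frac{\sqrt N}R\,(z_j-w)L_j(w)k_w^\alpha(z_j)\Bigl(\frac{W_j}{W_w}\Bigr)^{1-\alpha}.
\]
By Lemma \ref{lem:peak},
\begin{equation}\label{eq:Y}
|Y_j(w)|\lesssim d(w,z_j)\,e^{-c_1d(w,z_j)^2/D^2}\,h_j(t(w)).
\end{equation}
If $p\in\PP_{N-q-1}$, then $(z-w)k_w^\alpha p$ lies in $\PP_N$ and vanishes at $w$. So the vector with entries $(z_j-w)L_j(w)k_w^\alpha(z_j)$ annihilates $\PP_{N-q-1}$. The annihilator has dimension $r=m-N+q\le2q$. It consists of the vectors with entries $B(z_j)/\prod_{i\ne j}(z_j-z_i)$, $B\in\PP_{r-1}$, because divided differences on $m$ points vanish on $\PP_{m-2}$.

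Hence there are numbers $\nu_j\ne0$, independent of $w$, such that $(Y_j(w))_j$ lies in the space $\{(\nu_jB(z_j))_j:B\in\PP_{r-1}\}$. Give this space the squared norm $\sum_j|\cdot|^2/\beta_j$, and let $\BB=(B_1,\dots,B_r)$ correspond to an orthonormal basis. The $B_a$ span $\PP_{r-1}$, so they have no common zero. We can write
\[
Y_j(w)=\nu_j\,\mathbf u(w)\cdot\BB(z_j),\qquad|\mathbf u(w)|^2=\sum_j|Y_j(w)|^2/\beta_j .
\]
The numbers $\varepsilon_j=|\nu_j||\BB(z_j)|$ satisfy $\sum_j\varepsilon_j^2/\beta_j=r$. On each ellipse in $\mathcal A$ we have $\int e^{-c_1d(w,z_j)^2/D^2}d\theta\lesssim D/\sqrt N$. Therefore \eqref{eq:beta}, \eqref{eq:h} and \eqref{eq:Y} give
\begin{equation}\label{eq:means}
\sum_j\varepsilon_j\lesssim\frac ND,\qquad\int_{\mathcal A}|\mathbf u|^2\,dA_*\lesssim\sum_j\frac{D^3}{\beta_j}\sqrt N\int_Jh_j^2\,dt\lesssim K^2D^3N .
\end{equation}

\emph{Step 2: approximate factorization.} Call $w\in\mathcal A$ \emph{good} if it is not a node, if the conclusion of Lemma \ref{lem:direction} holds at $w$ with $\varrho=c_2DR/\sqrt N$, and if
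\[
|\mathbf u(w)|\le C_2KD^{3/2},\qquad\sum_j\varepsilon_j(1+d(w,z_j))\KK_j(w)\le C_2/D .
\]
The exceptional set of Lemma \ref{lem:direction} has $A_*$-measure at most $10\pi c_2^2N$. By \eqref{eq:means} and \eqref{eq:Kint}, we can fix $c_2$ and $C_2$ so that the good points fill nine tenths of $\mathcal A$ with respect to $dt\,d\theta$. Put
\[
\mathcal Y(w,w')=\sum_j|Y_j(w)|\KK_j(w'),\quad H(w)=|\mathbf u(w)\cdot\hat\BB(w)|,\quad E(w')=\sum_j\varepsilon_j\KK_j(w').
\]
For good $w$, Lemma \ref{lem:direction} gives $\bigl||Y_j(w)|-\varepsilon_jH(w)\bigr|\lesssim\varepsilon_j|\mathbf u(w)|\,d(w,z_j)/D$. Together with
\begin{equation}\label{eq:triangle}
d(w,z_j)\le(1+d(w,w'))(1+d(w',z_j)),
\end{equation}
this shows that, for good $w,w'$ with $d(w,w')\le D^{1/4}$,
\begin{equation}\label{eq:rankone}
\mathcal Y(w,w')=H(w)E(w')+\mathcal O(D^{-1/4}\log D).
\end{equation}

The polynomial $k_w^\alpha k_w^{1-\alpha}$ lies in $\PP_N$, so
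\[
1=\sum_jL_j(w)k_w^\alpha(z_j)k_w^{1-\alpha}(z_j)\lesssim\mathcal Y(w,w).
\]
By \eqref{eq:rankone}, $H(w)E(w)\gtrsim1$ at every good point. The inequality between the arithmetic and geometric means then gives $H(w)E(w')+H(w')E(w)\gtrsim1$. Using \eqref{eq:rankone} again,
\begin{equation}\label{eq:pair}
\mathcal Y(w,w')+\mathcal Y(w',w)\gtrsim1\qquad\text{for good }w,w'\text{ with }d(w,w')\le D^{1/4}.
\end{equation}

\emph{Step 3: integration.} With $w=\cosh(t+i\theta)$ and $w'=\cosh(t'+i\theta)$, let
\[
\mathcal I=N^{3/2}\int_0^{2\pi}\!\!\int_J\int_J\frac{\mathcal Y(w,w')}{1+d(w,w')}\,dt\,dt'\,d\theta .
\]
By \eqref{eq:Y} and \eqref{eq:triangle}, the integrand is $\lesssim\sum_jh_j(t)(1+d(w',z_j))\KK_j(w')$. Hence $\mathcal I\lesssim KN$, by \eqref{eq:h}, \eqref{eq:Kint} and \eqref{eq:beta}.

On the other hand, $d(w,w')\lesssim\sqrt N|t-t'|$. For each fixed $s=t-t'$ with $0<s\le cD^{1/4}N^{-1/2}$, both points are good for at least half of all $(t',\theta)$. By symmetry and \eqref{eq:pair},
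\[
\mathcal I\gtrsim N^{3/2}\int_0^{cD^{1/4}N^{-1/2}}\frac{ds}{1+\sqrt N\,s}\gtrsim N\log D .
\]
Comparing the two estimates gives $K\gtrsim\log D$.
\end{proof}

\section{Nodes that attain the lower bounds}\label{sec:upper}

We now prescribe the coefficients of a polynomial and take its zeros as nodes. The weights will be expressed through partial sums of this polynomial, and the phases are chosen to make these sums small on most of each ellipse.

\subsection{The node polynomial}

Let $q_0=\min(q,\sqrt N)$, $\eta=q_0/\sqrt N$ and $\delta=q/N$. Our aim is a loss of order $\eta^{-1/2}+\log(2/\delta)$. The additional nodes are distributed according to the even convex function $v$ defined by $v(0)=0$ and
\[
v'(t)=\tfrac12\tanh t+\tfrac1{10}\bigl(\eta x\br x^{-1/2}+\delta x\bigr),\qquad x=\phi'(t).
\]
Put $\tilde\phi=\phi+v$, $y(t)=\tilde\phi'(t)$ and $\sigma_t=\br{y(t)}^{1/2}$. Then $\sigma_t^2\asymp\br{\phi'(t)}$ and
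\begin{equation}\label{eq:v}
v''(t)\asymp\cosh^{-2}t+\eta\sigma_t+\delta\sigma_t^2\lesssim\sigma_t^2 .
\end{equation}
Thus $\tilde\phi$ satisfies \eqref{eq:regular} uniformly in $N$ and $q$, and Lemma \ref{lem:G} applies to the associated functions $\tilde\psi$ and $\tilde G$. Let
\[
m=\lceil N+v'(t_N)+q_0/5\rceil,\qquad\tau=\tilde\psi'(m).
\]
Since $v'(t_N)\le\frac12+\frac q5$ and $0\le m-y(t_N)\lesssim\sqrt N$,
\begin{equation}\label{eq:m}
N<m\le N+q,\qquad t_N\le\tau\le t_N+CN^{-1/2}.
\end{equation}

We also need a slowly varying amplitude $b$, defined by
\[
\frac1{b(x)}=\sqrt\eta+\Bigl\langle\frac{m-|x|}{\sqrt m}\Bigr\rangle^{-1/2}.
\]
It satisfies $\frac12\le b\le\eta^{-1/2}$, $b(m)\asymp1$ and $b(0)\asymp\eta^{-1/2}$. Furthermore,
\begin{equation}\label{eq:b}
b(x)\lesssim b(x')\bigl(1+|x-x'|/\sqrt m\bigr)^{1/2},
\end{equation}
and $\sqrt m\,|b'|+m|b''|\lesssim b$ away from the origin. With a large constant $h$, put
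\[
\Phi(x)=\frac{8\pi}{3h}|x|^{3/2},\qquad
A(x,t)=\br x^{1/4}b(x)\min\Bigl(1,\frac{(m-|x|)_+}{\sqrt m}\Bigr)e^{-\tilde G(x,t)} .
\]
The node polynomial is
\[
\omega(\zeta)=\omega_0(\zeta)+\xi_0\,b(0)+\xi_1\Theta(\zeta),
\]
where
\[
\omega_0(\zeta)=e^{\tilde\phi(t)}\sum_{|l|<m}A(l,t)e^{i(l\theta-\Phi(l))},\qquad\Theta(\zeta)=2\sqrt m\,e^{-\tilde\psi(m)}\cosh m\zeta .
\]
Here $\xi_0$ and $\xi_1$ are complex parameters with $|\xi_0|\le1$ and $C_0\le|\xi_1|\le2C_0$, for a large constant $C_0$. Since $\tilde\phi(t)-\tilde G(l,t)=lt-\tilde\psi(l)$, the function $\omega$ is an even linear combination of the $e^{l\zeta}$, $|l|\le m$. It is therefore a polynomial of degree $m$ in $z=\cosh\zeta$.

The next lemma collects what we need about the phase. Its second part is a form of Carlson's inequality \cite{Ca}.

\begin{lemma}\label{lem:sums}
Let $y\in\mathbb R$, $\sigma=\br y^{1/2}$ and $X(\theta)=\sum_lg_le^{i(l\theta-\Phi(l))}$, where $(g_l)$ is finitely supported. Then, with constants depending on $h$,
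\begin{align}
|X(\theta)|&\lesssim\sqrt\sigma\sum_l|g_{l+1}-g_l|\,(1+|l-y|/\sigma)^2,\label{eq:vdc}\\
\Bigl(\int_0^{2\pi}|X|\,d\theta\Bigr)^4&\lesssim\sum_l|g_l|^2\;\sum_l\Bigl(|g_{l+1}-g_l|^2+\frac{(1+|l-y|)^2}{\sigma^2}|g_l|^2\Bigr).\label{eq:carlson}
\end{align}
\end{lemma}
\begin{proof}
We claim that the sum of $e^{i(l\theta-\Phi(l))}$ over the integers between $y$ and $y\pm r\sigma$ is $\lesssim\sqrt\sigma(1+r)^2$. This is trivial if $r\ge\sqrt\sigma/4$ or $\sigma\le2$. Otherwise $\Phi''\asymp1/\sigma$ on the interval. Van der Corput's test \cite[Thm.~2.2]{GK} bounds an exponential sum over an interval $I$, whose phase has second derivative of size $\asymp\lambda$, by $\mathcal O(|I|\lambda^{1/2}+\lambda^{-1/2})$. This proves the claim, and summation by parts gives \eqref{eq:vdc}.

Let $\theta_0=\Phi'(y)$. Split the integral at $|\theta-\theta_0|=a$, apply the Cauchy--Schwarz inequality to both parts and optimize over $a$. This gives $\|X\|_1^2\lesssim\|X\|_2\|(e^{i\theta}-e^{i\theta_0})X\|_2$. Now \eqref{eq:carlson} follows from Parseval's identity and the bound $|\Phi(l+1)-\Phi(l)-\theta_0|\lesssim(1+|l-y|)/\sigma$.
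\end{proof}

Let $|t|\le\tau+1$, $y=y(t)$ and $\sigma=\sigma_t$, so that $\sigma\lesssim\sqrt m$. Lemma \ref{lem:G} and \eqref{eq:b} give
\begin{gather}
A(x,t)+\sigma|\partial_xA(x,t)|\lesssim\sqrt\sigma\,b(y)\,e^{-c|x-y|/\sigma},\label{eq:A}\\
\sqrt m\,e^{-\tilde G(\pm m,t)}\lesssim\sigma e^{-c|\pm m-y|/\sigma},\qquad b(0)e^{-\tilde\phi(t)}\lesssim b(y)e^{-c\sigma^2}.\label{eq:extra}
\end{gather}
Here powers of $1+|x-y|/\sigma$ have been absorbed in the exponential, and the last estimate uses $\tilde\phi(t)\ge c\sigma^2-C$, a consequence of \eqref{eq:regular}. From \eqref{eq:vdc} we conclude that
\begin{equation}\label{eq:S}
|\omega_0(\zeta)|+b(0)+|\Theta(\zeta)|\lesssim S(t):=\sigma_t\,b(y(t))\,e^{\tilde\phi(t)},\qquad|t|\le\tau+1 .
\end{equation}
On the line $t=\tau$, the term of $\omega$ with frequency $m$ has modulus $\asymp|\xi_1|S(\tau)$. If $C_0$ is large, it exceeds the modulus of the sum of all other terms there. By the maximum principle it does so for all $t\ge\tau$. Hence all zeros of $\omega$ satisfy $|t|<\tau$.

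\subsection{The zeros of the node polynomial}

We count the zeros modulo $2\pi i$. Given large constants $t_*$ and $Y$, we divide the strip $|t|<\tau$ into the \emph{centre} $|t|\le t_*$, the \emph{edge} $|y(t)|\ge m-Y\sqrt m$, and the remaining \emph{bulk}. At a zero $\zeta$ we put
\[
Q(\zeta)=\sigma_tS(t)/|\omega'(\zeta)| .
\]

\begin{lemma}\label{lem:zeros}
The constants $h,C_0,Y,t_*$, depending only on $W$, and the parameters $\xi_0,\xi_1$ can be chosen so that all zeros of $\omega$ are simple and the following hold.
\begin{enumerate}
\item Every zero in the bulk has $Q(\zeta)\lesssim1$, and its distance to the other zeros is $\gtrsim1/\sigma_t$.
\item The sum of $Q$ over the zeros in the centre is $\lesssim1$, and its sum over the zeros in the edge is $\lesssim\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants are chosen in the order listed. Let $\zeta$ be in the bulk, with $t>0$ by symmetry, and write $y=y(t)$ and $\sigma=\sigma_t$. Call $x>0$ \emph{stationary} if $\Phi'(x)\in\theta+2\pi\mathbb Z$. Within distance $Y\sigma$ of $y$, consecutive stationary points are $h\sigma(1+o(1))$ apart as $t_*\to\infty$. Let $x_0,x_1$ be consecutive stationary points enclosing $y$, labelled so that $\tilde G(x_0,t)\le\tilde G(x_1,t)$. We claim that
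\begin{equation}\label{eq:dominant}
e^{-\tilde\phi(t)}|\omega'(\zeta)-x_1\omega(\zeta)|\gtrsim\sigma^2b(y).
\end{equation}

The contribution of $\omega_0$ is $\sum_l(l-x_1)A(l,t)e^{i(l\theta-\Phi(l))}$. Insert a fixed smooth cutoff in the variable $(l-y)/(Y\sigma)$, with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. By \eqref{eq:vdc}, \eqref{eq:A} and \eqref{eq:extra}, the discarded part and the terms with $\xi_0$ and $\xi_1$ are at most
\begin{equation}\label{eq:discard}
C\bigl(e^{-cY}+e^{-c\sigma^2}\bigr)\sigma^2b(y),
\end{equation}
where $c$ and $C$ do not depend on $Y$ or $t_*$.

To the rest we apply Poisson summation, and we substitute $x=y+\sigma u$. This gives a sum over $k\in\mathbb Z$ of integrals $\sigma\int g(u)e^{i\sigma\varphi_k(u)}du$, where
\[
\|g\|_{C^2}\le C_{h,Y}\,\sigma^{3/2}b(y),\qquad\varphi_k'(u)=\theta+2\pi k-\Phi'(y+\sigma u).
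\]
For $|u|\le2Y$ we have $\varphi_k''=-(2\pi/h)(1+o(1))$, and the third and fourth derivatives are bounded. If $\varphi_k'$ has a zero $u_k\in[-Y,Y]$, the method of stationary phase \cite[Thm.~7.7.5]{Ho} gives, uniformly,
\[
\int ge^{i\sigma\varphi_k}du=\Bigl(\frac{2\pi i}{\sigma\varphi_k''(u_k)}\Bigr)^{1/2}g(u_k)e^{i\sigma\varphi_k(u_k)}+\mathcal O_{h,Y}\bigl(\sigma^{-1}\|g\|_{C^2}\bigr).
\]
For the other $k$, two integrations by parts give the bound $\mathcal O_{h,Y}(\sigma^{-2}\br{\varphi_k'(0)}^{-2}\|g\|_{C^2})$, which is summable in $k$. Up to an error $\mathcal O_{h,Y}(\sigma^{3/2}b(y))$, we are left with one term for each stationary point $x$. Its modulus is the value of the cutoff times
\[
(1+o(1))\sqrt h\,\sigma\,b(x)\,|x-x_1|\,e^{-\tilde G(x,t)} .
\]
The term of $x_1$ vanishes. The term of $x_0$ is at least $c_h\sigma^2b(y)$ once $Y\ge8h$. By convexity, the $j$-th stationary point beyond $x_0$ or beyond $x_1$ has $\tilde G(x,t)\ge\tilde G(x_0,t)+ch^2j^2$. Relative to the term of $x_0$, the other terms therefore add up to at most $C\sqrt h\sum_{j\ge1}j^{3/2}e^{-ch^2j^2}$, with $c,C$ independent of $h$. We fix $h$ so that this is less than $\frac12$. Then we take $Y$ and $t_*$ so large that \eqref{eq:discard} and the error term together are less than $\frac14c_h\sigma^2b(y)$. This proves \eqref{eq:dominant}.

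At a zero, \eqref{eq:dominant} says that $Q(\zeta)\lesssim1$. By \eqref{eq:S}, the function $u\mapsto e^{-yu}\omega(\zeta+u)$ is $\lesssim S(t)$ for $|u|\le1/\sigma$, and its derivative at $0$ is $\gtrsim\sigma S(t)$. By Cauchy's estimates it has no further zero with $|u|\le c/\sigma$. This proves the first assertion for all admissible $\xi_0,\xi_1$.

For the second assertion we average over the parameters. If $F$ is holomorphic and not constant near a bounded set $\Omega$, a change of variables gives
\begin{equation}\label{eq:area}
\int_{\mathbb C}\ \sum_{\zeta\in\Omega,\ F(\zeta)=\xi}\frac1{|F'(\zeta)|}\,dA(\xi)=\int_\Omega|F'|\,dA .
\end{equation}
In the centre take $F=-(\omega_0+\xi_1\Theta)/b(0)$. The zeros of $\omega$ are the solutions of $F=\xi_0$, and $Q\asymp1/|F'|$ at each of them. By \eqref{eq:S} and Cauchy's estimate, $|F'|\lesssim1$. So the mean of $\sum Q$ over $\xi_0$ is $\lesssim1$, for every $\xi_1$.

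In the edge take $F=-(\omega_0+\xi_0b(0))/\Theta$. The edge has area $\lesssim m^{-1/2}$, and $|\Theta|\asymp S$ within distance $m^{-1/2}$ of it. Hence $|F'|\lesssim\sqrt m$, and the right-hand side of \eqref{eq:area} is bounded. The zeros solve $F=\xi_1$, and $Q\asymp\sqrt m/|F'|$ at each of them. So the mean of $\sum Q$ over $\xi_1$ is $\lesssim\sqrt m$, for every $\xi_0$.

By Markov's inequality, both bounds hold on a set of parameters of positive measure. For each $\xi_1$, multiple zeros occur for only finitely many $\xi_0$. This completes the proof.
\end{proof}

Since $\omega$ is even and has only simple zeros, it does not vanish at $0$ or $i\pi$. Its $2m$ zeros form pairs $\pm\zeta$, which give $m$ distinct nodes $\cosh\zeta$.

\subsection{The weights}

\begin{lemma}\label{lem:weights}
Let $0\le n\le N$, and suppose that $\chi(l)=0$ for $l\le n$ and $\chi(l)=1$ for $l\ge n+m-N$. Let $\omega^+$ be obtained from $\omega$ by multiplying the coefficient of $e^{l\zeta}$ by $\chi(l)$. Then
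\begin{equation}\label{eq:rule}
a_n(p)=2\sum_{\omega(\zeta)=0}\frac{e^{-n\zeta}\omega^+(\zeta)}{\omega'(\zeta)}\,p(\cosh\zeta),\qquad p\in\PP_N .
\end{equation}
\end{lemma}
\begin{proof}
Let $g(\zeta)=e^{-n\zeta}p(\cosh\zeta)$ and $\omega^-=\omega-\omega^+$. Counting frequencies shows that $g\omega^+/\omega\to0$ as $t\to-\infty$ and $g\omega^-/\omega\to0$ as $t\to+\infty$. The sum of the residues of $g\omega^+/\omega$ in a period strip is therefore the mean of $g$ over a vertical period, which is $a_n(p)/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a rule of degree $N$ with at most $N+q$ nodes, all satisfying $t(z_j)\le t_N+CN^{-1/2}$, whose loss is $\lesssim N^{1/4}q^{-1/2}+\log(2N/q)$.
\end{theorem}
\begin{proof}
We use \eqref{eq:rule}. The number and the position of the nodes are given by \eqref{eq:m}. Fix $n\le N$ and put
\[
\tilde n=y(t_n)=n+v'(t_n),\quad\sigma=\sigma_{t_n},\quad b_*=b(\tilde n),\quad L=\max\bigl(1,v''(t_n)^{1/2}\bigr),\quad s=t-t_n .
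\]
By \eqref{eq:v},
\begin{equation}\label{eq:L}
\eta\sigma+\delta\sigma^2\lesssim L^2\lesssim q\le q_0^2 .
\end{equation}

\emph{Step 1: the cutoff.} Let $\chi$ be $0$ up to $\tilde n$, be $1$ from $\tilde n+c_3L$ on, and be linear in between. If $c_3$ is small, then $c_3L\le q_0/5$, and Lemma \ref{lem:weights} applies. Write $\chi_s=\chi$ for $s\le0$ and $\chi_s=1-\chi$ for $s>0$. Let $V(s)=v(t_n+s)-v(t_n)-sv'(t_n)\ge0$. We claim that
\begin{equation}\label{eq:decay}
(l-\tilde n)s-V(s)\le C-c\,(L+|l-\tilde n|)\,|s|\qquad\text{if }l\in\mathbb Z,\ \chi_s(l)\ne0 .
\end{equation}
By \eqref{eq:v} there is $\gamma\in(0,1)$ such that $v''(t_n)<\gamma$ implies $\frac14\le v'(t_n)\le\frac34$. In that case $L=1$ and $|l-\tilde n|\ge\frac14$ for all integers $l$. If $c_3<\frac14$, then $(l-\tilde n)s=-|l-\tilde n||s|$ whenever $\chi_s(l)\ne0$, and \eqref{eq:decay} follows.

If $v''(t_n)\ge\gamma$, then $v''\asymp L^2$ on $[t_n-1,t_n+1]$. Hence $V(s)\ge cL^2\min(s^2,|s|)\ge c(L|s|-1)$. Also $(l-\tilde n)s\le(2c_3L-|l-\tilde n|)|s|$ whenever $\chi_s(l)\ne0$. So \eqref{eq:decay} holds if $c_3$ is small.

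\emph{Step 2: the partial sums.} Define
\[
F(\zeta)=|\omega^\pm(\zeta)|\,e^{\psi(n)-nt-v(t)},
\]
with the upper sign for $s\le0$ and the lower sign for $s>0$. At a zero of $\omega$ we have $\omega^+=-\omega^-$. The weights in \eqref{eq:rule} therefore satisfy
\begin{equation}\label{eq:loss}
\frac1{\lambda_n}\sum_j|c_{nj}|W_{z_j}\le2\sum_{\omega(\zeta)=0}\frac{Q(\zeta)F(\zeta)}{\sigma_t^2\,b(y(t))}.
\end{equation}
We estimate $F$ by means of the identity
\[
lt+\psi(n)-nt-v(t)=lt_n-\tilde\phi(t_n)+(l-\tilde n)s-V(s).
\]
The frequency $m$ occurs only for $s\le0$. Since $m-\tilde n\ge q_0/5$, \eqref{eq:extra} shows that its contribution is $\lesssim\sigma e^{-q_0|s|/5}$. Thus
\[
F\lesssim F_1+\sigma e^{-q_0|s|/5},
\]
where $F_1$ is the contribution of the remaining terms. We claim that
\begin{gather}
F_1\lesssim b_*e^{-cL|s|}\min\bigl(\sigma,\ \sqrt\sigma\,(1+1/|s|)\bigr),\label{eq:sup}\\
\int_0^{2\pi}F_1\,d\theta\lesssim b_*I(s),\qquad I(s)=e^{-cL|s|}\Bigl(\frac{\sqrt\sigma}{(L|s|)^{1/4}}+\frac\sigma{1+\sigma|s|}\Bigr).\label{eq:mean}
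\end{gather}
By \eqref{eq:extra} and \eqref{eq:decay}, the term $\xi_0b(0)$ and the frequency $-m$ contribute $\lesssim b_*e^{-cL|s|}$. This is within both bounds after a decrease of $c$. The contribution of $\omega_0$ is a sum as in Lemma \ref{lem:sums}, with $y=\tilde n$ and
\[
g_l=\chi_s(l)A(l,t_n)e^{(l-\tilde n)s-V(s)} .
\]
Let $\ell=\max(1,\sigma/(1+\sigma|s|))$ and $B=\sqrt\sigma\,b_*e^{-cL|s|}$. By \eqref{eq:A} and \eqref{eq:decay},
\[
|g_l|\lesssim Be^{-c|l-\tilde n|/\ell},\qquad|g_{l+1}-g_l|\lesssim Be^{-c|l-\tilde n|/\ell}\bigl(\ell^{-1}+\chi(l+1)-\chi(l)\bigr).
\]
The second bound follows from the product rule if $|s|\le1$, and from the first bound otherwise. The increments of $\chi$ add up to $1$, and their squares add up to $\lesssim1/L$. Hence the sum is $\lesssim B\sqrt\sigma$ by \eqref{eq:vdc}, and trivially it is $\lesssim B\ell$. This gives \eqref{eq:sup}. By \eqref{eq:carlson}, its integral is
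\[
\lesssim B\ell^{1/4}\bigl(\ell^{-1}+L^{-1}+\ell^3\sigma^{-2}\bigr)^{1/4}\lesssim B\bigl(1+(\ell/L)^{1/4}+\ell/\sqrt\sigma\bigr).
\]
Since $\ell\le1+1/|s|$, this gives \eqref{eq:mean}, again after a decrease of $c$.

\emph{Step 3: summation over the zeros.} We use Lemma \ref{lem:zeros}, and note that $F\lesssim\sigma b_*$ everywhere. The zeros in the edge contribute $\lesssim m^{-1/2}\sigma b_*\lesssim\eta^{-1/2}$ to \eqref{eq:loss}.

In the centre, $b(y(t))\asymp\eta^{-1/2}\ge b_*$. If $t_n\le t_*+1$, then $\sigma\lesssim1$ and the centre contributes $\lesssim1$. Otherwise $|s|\ge1$ in the centre. By \eqref{eq:sup} and \eqref{eq:L}, the contribution is then $\lesssim\sqrt\sigma/L+\sqrt\eta\,\sigma/q_0\lesssim\eta^{-1/2}$.

By separation, there are $\lesssim\sigma$ zeros in the bulk with $|s|\le1/\sigma$, and they contribute $\lesssim1$. Around each of the other zeros in the bulk, take a disc of radius $c/\sigma_t$. If $c$ is small, these discs are disjoint, lie in $|t|<\tau$ and do not meet the line $s=0$. On each disc $b(y(t))$ varies by a bounded factor. Moreover, $v$ differs from an affine function by $\mathcal O(1)$ there, so $F$ is comparable to the modulus of a holomorphic function. By the mean value inequality, these zeros contribute
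\begin{equation}\label{eq:bulk}
\lesssim\int_{-\tau}^\tau\int_0^{2\pi}\frac{F}{b(y(t))}\,d\theta\,dt\lesssim\int_{-\tau}^\tau\frac{\eta^{-1/2}I(s)+\sqrt m\,e^{-q_0|s|/5}}{b(y(t))}\,dt .
\end{equation}
Since $m-|y(t)|\gtrsim m\min(1,\tau-|t|)$ and $m^{-1/4}\le\sqrt\eta$,
\[
\frac1{b(y(t))}\lesssim\sqrt\eta+m^{-1/4}\bigl(|t-\tau|^{-1/2}+|t+\tau|^{-1/2}\bigr).
\]
By \eqref{eq:L} and $q_0\asymp\eta\sqrt m$, the part of \eqref{eq:bulk} that comes from $\sqrt\eta$ is
\[
\lesssim\frac{\sqrt\sigma}L+\log\Bigl(2+\frac\sigma L\Bigr)+\frac{\sqrt{\eta m}}{q_0}\lesssim\eta^{-1/2}+\log\frac2\delta .
\]
For the other part, note that the numerator in \eqref{eq:bulk} is a decreasing function of $|s|$. By the rearrangement inequality we may replace $|t\pm\tau|$ by $|s|$ and integrate over $\mathbb R$. This gives
\[
\lesssim m^{-1/4}\bigl(\eta^{-1/2}\sqrt\sigma\,(L^{-1/2}+1)+\sqrt m\,q_0^{-1/2}\bigr)\lesssim\eta^{-1/2}.
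\]
Altogether \eqref{eq:loss} is $\lesssim\eta^{-1/2}+\log(2/\delta)$, uniformly in $n$. Since $\eta^{-1/2}=\max(1,N^{1/4}q^{-1/2})$, the proof is complete.
\end{proof}

\begin{remark}
Informally, $|\omega|/S$ is largest along the spiral $\theta=\Phi'(y(t))$, and the nodes line up between its turns. One turn contains about $h\sigma_t$ nodes, which is the order of the number of coefficients for which one ellipse is nearly optimal.
\end{remark}

\section{Chebyshev coefficients of entire functions}\label{sec:entire}

If $f$ is not a polynomial, its coefficients beyond $a_N$ contaminate the samples. We remove them with one additional ellipse. By \eqref{eq:contour}, the assumption $|a_k|\le2\lambda_k$ below holds whenever $|f(z)|\le W_z$ for all $z$, and more generally whenever $M\le2W$.

\begin{theorem}\label{thm:entire}
For every regular profile $W$ there is a constant $C_1$ with the following property. Let $N\ge2$, $0<\epsilon\le N^{-2}$ and $C_1\sqrt{N\log(1/\epsilon)}\le q\le N$, and suppose that the available values $\hat f(z)$ satisfy $|\hat f(z)-f(z)|\le\epsilon W_z$.
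\begin{enumerate}
\item There is a linear method with at most $N+q$ fixed nodes such that, for every entire $f$ with $|a_k|\le2\lambda_k$ for all $k$, its output satisfies
\[
|\hat a_n-a_n|\lesssim\log(2N/q)\,\epsilon\lambda_n,\qquad0\le n\le N .
\]
\item For every deterministic method with at most $N+q$ evaluations, even an adaptive or nonlinear one, there are a polynomial $f$ with $|f(z)|\le W_z$ for all $z$, admissible values $\hat f$ and an index $n\le N$ such that $|\hat a_n-a_n|\gtrsim\log(2N/q)\,\epsilon\lambda_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
A large $C_1$ forces $N$ to be large. Let $q'=\lfloor q/2\rfloor$, and take the rule of Theorem \ref{thm:upper} with $q'$ in place of $q$. Its loss is $\lesssim\log(2N/q)$. Its nodes satisfy $t(z_j)\le t^*-N^{-1/2}$ for some $t^*$ with $\phi'(t^*)=N+\mathcal O(\sqrt N)$. If $C_1$ is large, Lemma \ref{lem:G} gives
\begin{equation}\label{eq:tail}
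\sum_{|l-N|\ge q'/4}e^{-G(l,t^*)}\le\epsilon/N .
\end{equation}
Let $N_1=N-\lceil\sqrt N\rceil$. Since $G(N_1,t^*)\lesssim1$,
\begin{equation}\label{eq:tangent}
\phi(t^*)+k(t-t^*)\le\phi(t)+C\qquad\text{for }k\ge N_1,\ t\le t^* .
\end{equation}
Let $\chi$ be the piecewise linear function that equals $1$ on $[N,N+q'/4]$ and falls to $0$ at $N_1$ and at $N+q'/2$, and is zero beyond these points.

Apply the $q'$-point trapezoidal rule to \eqref{eq:contour}, with $\rho=e^{t^*}$ and the values $\hat f$, and call the result $\tilde a_k$. Then $\tilde a_k=a_k+\alpha_k+\nu_k$, where $\alpha_k=\sum_{j\ne0}a_{|k+jq'|}e^{jq't^*}$ is due to aliasing and $\nu_k$ is due to the errors in the data. If $\chi(k)\ne0$, then by \eqref{eq:tail}
\begin{equation}\label{eq:ring}
N|\alpha_k|+|\nu_k|\lesssim\epsilon\,e^{\phi(t^*)-kt^*}.
\end{equation}
We claim that
\begin{equation}\label{eq:correction}
\Bigl|\sum_k\chi(k)(\tilde a_k-a_k)e^{k\zeta}\Bigr|\lesssim\epsilon\,e^{\phi(t)}\qquad\text{for all real }t\le t^*-N^{-1/2}.
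\end{equation}
For the part with $\alpha_k$, this follows from \eqref{eq:ring} and \eqref{eq:tangent}. For the part with $\nu_k$, consider the sequence $\chi(k)e^{(k-N_1)(t-t^*)}$. Its sum is $\lesssim\sqrt N$, and the moduli of its second differences add up to $\lesssim N^{-1/2}$. Its Fourier series is therefore $\lesssim\min(N^{1/2},N^{-1/2}\theta^{-2})$ for $|\theta|\le\pi$. The mean of this bound over any $q'\ge\sqrt N$ equispaced points is $\lesssim1$. Hence the part with $\nu_k$ is $\lesssim\epsilon\exp(\phi(t^*)+N_1(t-t^*))$, and \eqref{eq:tangent} proves the claim.

Now put
\[
\tilde r=\sum_k\chi(k)\tilde a_kT_k,\qquad p=\sum_{k=0}^N{}'(1-\chi(k))a_kT_k .
\]
At the nodes we have $|\hat f-\tilde r-p|\lesssim\epsilon W_{z_j}$. This follows from \eqref{eq:correction}, applied at $\pm\zeta$, and from \eqref{eq:Tn} and \eqref{eq:tail}, because $G(k,t)\ge G(k,t^*)$ for $k>N+q'/4$ and $t\le t^*$. We define
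\[
\hat a_n=\sum_jc_{nj}\,(\hat f-\tilde r)(z_j)+\chi(n)\tilde a_n .
\]
The first term equals $(1-\chi(n))a_n$ up to $\mathcal O(\log(2N/q)\,\epsilon\lambda_n)$. The second equals $\chi(n)a_n$ up to $\mathcal O(\epsilon\lambda_n)$, by \eqref{eq:ring} and the bound $G(n,t^*)\lesssim1$ for $N_1\le n\le N$. This proves the first assertion.

For the second, answer every query of the method with $0$, and let $z_j$ be the points queried. By Theorem \ref{thm:main}, $K=c\log(2N/q)$ is less than $\Lambda(N,q)$ if $c$ is small. There must be a $p\in\PP_N$ with $|p(z_j)|\le W_{z_j}$ for all $j$ and $\max_n|a_n(p)|/\lambda_n=K$, since otherwise the Hahn--Banach theorem would provide a rule on these nodes with loss at most $K$. By \eqref{eq:Tn}, $|\epsilon p(z)|\le\epsilon(N+1)KW_z\le W_z$. Both $\epsilon p$ and $-\epsilon p$ are consistent with the answers. For one of them, some $a_n$ is returned with an error of at least $K\epsilon\lambda_n$.
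\end{proof}

\section{Conclusion}\label{sec:conclusion}

For regular profiles of finite positive order, and errors measured normwise on each ellipse, we have determined up to constants how accurately the Chebyshev coefficients of a polynomial of degree $N$ can be recovered from $N+q$ samples, $1\le q\le N$. No set of $N+1$ points plays the role that the Chebyshev points play for absolute errors: the best ones lose a factor of order $N^{1/4}$. Oversampling by a fixed fraction $\delta\le1$ brings the loss down to order $\log(2/\delta)$ for large $N$, and no further. Under the assumptions of Theorem \ref{thm:entire}, the same logarithmic law holds for entire functions.

These results concern the number of samples and the propagation of errors in the data. The constants have not been optimized, and we make no claim about the practical performance of the nodes. The following questions remain.
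\begin{itemize}
\item Can a rule with a loss of optimal order be applied in $\mathcal O(N\log N)$ operations?
\item What replaces \eqref{eq:law} when the errors are pointwise relative and only the mean $M(\rho)$ is known?
\end{itemize}

\end{document}
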